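# Sparsity Takes Depth: Unconditional Lower Bounds for In-Context Sparse Regression and the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can learn an $s$-sparse linear model in $d$ dimensions from about $s\log d$ in-context examples. With $N\le d$ examples and noise level $\sigma$, the construction of Bai, Chen, Wang, Xiong and Mei uses $\widetilde O(\sigma^{-2}d/N)$ layers. Later constructions reduce the error by a fixed factor per layer. For dense regression, Newton-type constructions need only $O(\log\log(1/\sigma))$ layers. We prove that sparse regression admits no such speedup. With $N\le d/8$ Gaussian examples, an $L$-layer transformer whose dimensions, weights and hidden states are bounded by $S$ has prediction error at least $S^{-O(L)}$, as long as this quantity exceeds $(4N/d)^s$. The bound uses no complexity assumption, covers ReLU and softmax attention, and allows unlimited preprocessing of the covariates. If $N$ is polynomially separated from $s$ and $d$, and $\sigma\ge d^{-s}$, the optimal depth for $S=\mathrm{poly}(d)$ is $\Theta(1+\log(1/\sigma)/\log d)$.

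The proof is a random restriction argument: revealing a few more coefficients of the signal fixes the activation pattern of one more layer. It also shows that depth-$L$ ReLU networks with arbitrary real weights need size $(d/N)^{\Omega(s/L)}$ for exact sparse recovery. A second argument treats the Lasso estimator and tolerates exponentially large weights. Even at condition number $3$, accuracy $\varepsilon\ge 2^{-d}$ requires $\Omega(\log(1/\varepsilon)/\log d)$ layers at polynomial size.

## 1 Introduction

In in-context learning (ICL), a fixed model reads labeled examples and predicts the label of a new input. Garg et al. [9] proposed studying this ability on classical statistical problems. Two of their benchmarks were dense and sparse linear regression with Gaussian covariates. Bai et al. [1] then constructed transformers with near-optimal risk on both. For signals of norm at most one and noise level $\sigma$, their dense construction has depth logarithmic in $1/\sigma$. Their sparse construction runs the Lasso and has depth $\widetilde O(\sigma^{-2}(1+d/N))$ [1, Theorem 11].

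Both constructions have since been improved. For dense regression, attention can implement Newton's iteration, which doubles the number of correct digits at each step [7, 10, 22]. For sparse regression, it can implement learned thresholding, which adds a fixed number of digits at each step [15]. An exponential gap remains between the two tasks. Transformers can multiply matrices, branch on the data and test many supports in parallel, so it is natural to ask:

*Can a transformer exploit sparsity and still converge faster than linearly in its depth?*

We show that it cannot, at polynomial scale and down to errors exponentially small in $s$. We prove two lower bounds. (1) The first applies to **every predictor for the Gaussian sparse linear model** that such a transformer can compute. (2) The second applies to **the Lasso estimator itself**, and remains valid for exponentially large weights.

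**Summary of contributions and paper outline**

- We prove the error bound $S^{-O(L)}$ for in-context sparse regression (Section 3.1). One prior, with geometrically decaying coefficients on a random support, is hard for all architectures at once. For ReLU networks the bound needs no restriction on the weights.
- We match the bound up to constants in a polynomial range of parameters, and up to a factor $O(\log d)$ at sample size $s\log d$ (Section 3.2). Some instances require $\Omega(d/\log^2d)$ layers, while a constant factor more examples reduces this to $O(\log d)$.
- We describe the underlying mechanism, which freezes one layer of activations at a time (Section 3.3).
- We prove that the well-conditioned Lasso needs depth nearly proportional to $\log(1/\varepsilon)$, with only a doubly logarithmic dependence on the weights (Section 4).

**Scope.** These results concern high precision. They force growing depth when the signal-to-noise ratio is superpolynomial in $d$, and they do not limit constant-accuracy prediction. As in [1, 9], labels enter as real numbers and arithmetic is exact. The results therefore imply no Boolean circuit lower bound.

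### 1.1 Related work

**In-context sparse regression.** The closest upper bound is due to Liu, Zhou, Shen and Yang [15]. They obtain linear convergence in the depth from $N\gtrsim s^2\log d$ examples, building on LISTA [11, 5]. Our lower bound shows that this order of convergence is optimal until the error is exponentially small in $s$. Our upper bounds adapt known algorithms, namely decreasing thresholds [24, 5] and Newton-type whitening [7, 10, 22]. We include them to compare both sides in one model.

**Limits of learned solvers.** Liu, Chen, Wang and Yin [14] proved a linear-rate lower bound for iterations of LISTA form, under conditions on their parameters. Celentano, Montanari and Wu [3] bound the error of general first-order methods. Transformers belong to neither class. Bamberger, Heckel and Krahmer [2] showed that bias-free ReLU networks with one hidden layer cannot recover sparse vectors, while two sufficiently wide hidden layers suffice for approximate recovery. Theorem 6(b) bounds the necessary size at every depth.

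**Depth lower bounds.** Known lower bounds for multi-layer transformers include conditional results [20] and unconditional results for narrow decoders [4]. For ReLU networks, depth separations are known for specially constructed functions [21, 19] and for precise approximation of curved functions [25]. Curvature is no obstacle for attention, which multiplies exactly. We know of no earlier lower bound of order $\log(1/\sigma)/\log d$ for general transformers on Gaussian sparse regression.

**Techniques.** Random restrictions come from circuit complexity [8], and have been combined with anti-concentration for threshold and ReLU gates on Boolean inputs [12, 17]. Geometrically scaled sparse signals appear in the measurement lower bounds of Do Ba, Indyk, Price and Woodruff [6]. Our use of the Gaussian design is a weak form of Kashin's theorem [13]. Section 4 follows the oscillation-counting method of Mulmuley [18] and Telgarsky [21]. Its instance is in the spirit of the exponential Lasso paths of Mairal and Yu [16], and its subdivision step is inspired by Yomdin's reparametrizations [26].

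## 2 Preliminaries

We write $a_+=\max\{a,0\}$, applied coordinatewise to vectors. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between statements. Throughout, $d$ exceeds a sufficiently large absolute constant, and all maps are measurable.

### 2.1 Transformers

We use the architecture of [1].

**Definition 1 (Transformer).** The input tokens are $h_i=[x_i;y_i;0;1;t_i]\in\mathbb R^D$ for $i\le N+1$. Here $t_i=1\{i\le N\}$, and the last token's label is replaced by zero. Each of $L\ge1$ layers, with its own weights, applies

$$
h_i\leftarrow h_i+\frac1{N+1}\sum_{m=1}^M\sum_{j=1}^{N+1}\langle Q_mh_i,K_mh_j\rangle_+V_mh_j,
\qquad
h_i\leftarrow h_i+U_2(U_1h_i)_+,
$$

where $U_1$ has $D'$ rows. The prediction $\hat y$ is the label coordinate of the last token. The *size* is $\max\{d,N,L,M,D,D'\}$.

A *clipped* transformer also projects every token onto the ball of radius $R\ge1$, at the input and after each layer. It may clip its prediction to a subinterval of $[-R,R]$. Its *scale* is the maximum of its size, $R$, and the norms of its weight matrices.

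Clipped transformers form the pretraining class of [1, Section 5.1]. Clipping has no effect on a prompt whose hidden states already have norm at most $R$.

Our proofs apply to a more general model, in which the covariates are fixed and only the labels vary.

**Definition 2 (Network).** A *network of depth $L$* computes $F:\mathbb R^N\to\mathbb R$ by

$$
h^0=y,\qquad h^{\ell+1}=\Phi_\ell(h^\ell)_+\quad(0\le\ell<L),\qquad F(y)=\Phi_L(h^L).
$$

Its *width* is the largest dimension of an $h^\ell$. It is a *ReLU network* if all $\Phi_\ell$ are affine. It is *$\Lambda$-regular at $y$* if every $\Phi_\ell$ is $C^2$ on the ball of radius $1/2$ around $h^\ell$, with $\|\Phi_\ell\|,\|\nabla\Phi_\ell\|,\|\nabla^2\Phi_\ell\|\le\Lambda$ there.

**Lemma 3 (Transformers are networks).** Fix the covariates $x_1,\dots,x_{N+1}$.

(a) A clipped $L$-layer transformer of scale at most $S$ is a network of depth at most $3L+2$ and width $S^{O(1)}$. It is $S^{O(1)}$-regular whenever all prompt entries lie in $[-d,d]$.

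(b) An unclipped $L$-layer transformer of size $W$ is a network of depth $2L$ and width $W^{O(1)}$, whose maps $\Phi_\ell$ are polynomials of degree at most two. It is $(BW)^{O(1)}$-regular at any prompt on which its weights and all its tokens have norm at most $B\ge1$.

The proof is in Appendix A.1. Softmax, GELU, and layer normalization with stabilizing constant at least $1/S$ also have first and second derivatives bounded by $S^{O(1)}$ on states of norm at most $S$. Transformers with these components are therefore regular networks of depth $O(L)$ as well, with any masks and bounded positional encodings.

### 2.2 In-context sparse regression

The covariates $x_1,\dots,x_{N+1}$ are independent $\mathsf N(0,I_d)$ vectors. Let $X\in\mathbb R^{N\times d}$ have the first $N$ as its rows. The labels are

$$
y=Xw_\star+\sigma z,\qquad z\sim\mathsf N(0,I_N),\qquad 0\le\sigma\le1,
$$

where $\|w_\star\|_0\le s$ and $\|w_\star\|\le1$. For a given $w_\star$ and $\mathcal D=(X,y)$, the excess risk is

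$$
\mathcal E(\mathcal D)=\mathbb E_{x_{N+1}}\big[(\hat y-\langle w_\star,x_{N+1}\rangle)^2\big].
$$

This is the setting of [1, Theorem 11] with signal norm at most one.

**Definition 4 (Geometric prior).** For $N\le d/8$, put $q=4N/d\le1/2$. The *geometric prior* is the law of

$$
w_\star=\sum_{j=1}^s q^ju_je_{i_j},
$$

where the $u_j$ are uniform on $[-1,1]$, the $i_j$ are uniform on $[d]$, and all are independent.

Every such vector is $s$-sparse and has $\ell_1$ norm at most one.

## 3 The depth of in-context sparse regression

### 3.1 Lower bounds

**Theorem 5 (Transformers converge at most linearly).** There is an absolute constant $C$ such that the following holds. Let $N\le d/8$ and $\sigma\in[0,1]$, and draw $w_\star$ from the geometric prior. Every clipped $L$-layer transformer of scale at most $S$, with $S^{-CL}\ge(4N/d)^s$, satisfies

$$
\mathbb P\Big(|\hat y-\langle w_\star,x_{N+1}\rangle|\ge S^{-CL}\Big)\ge1-\frac1d.
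$$

The theorem includes noiseless data. Since it holds for all weights of the given scale, it also holds after any amount of pretraining.

Theorem 5 follows from part (a) of the next result. Both are proved in Appendix B.3.

**Theorem 6 (Lower bound with free preprocessing).** Let $N\le d/8$ and $\sigma\in[0,1]$, and draw $w_\star$ from the geometric prior. Let $F$ be a network of depth $L$ and width at most $S$, where $S\ge\max\{d,L+1\}$. The network may be an arbitrary function of $(X,x_{N+1})$.

(a) Suppose $F$ is $S$-regular whenever all prompt entries lie in $[-d,d]$, and $S^{-63(L+1)}\ge q^s$. With probability at least $1-1/d$,

$$
|F(y)-\langle w_\star,x_{N+1}\rangle|\ge\tfrac12S^{-63(L+1)}.
$$

(b) Suppose $F$ is a ReLU network with arbitrary real weights, and $S^{-27(L+1)}\ge q^s$. With probability at least $1-1/d$,

$$
|F(y)-\langle w_\star,x_{N+1}\rangle|\ge S^{-27(L+1)}.
$$

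Part (b) covers any piecewise linear solver with weights tuned to the design, including LISTA and the Lasso transformer of [1]. It also bounds the size needed for exact recovery. A ReLU network that maps $Xw_\star$ to $w_\star$ for all $s$-sparse $w_\star$ gives a predictor with zero error. Its width $W$ must therefore satisfy

$$
\max\{W,L+1,d\}>(d/4N)^{s/(27(L+1))}.
$$

Counting oscillations along a line in label space cannot prove these results. If $3s\le N$, any $3s$ columns of $X$ are almost surely independent. Three collinear noiseless label vectors then come from three collinear signals. So on every line, the target agrees with an affine function wherever it is defined.

### 3.2 Matching constructions

Soft thresholding with a decreasing threshold nearly attains the lower bound (proof in Appendix B.4).

**Theorem 7 (Sparse regression in logarithmic depth).** Let $Cs\log d\le N\le d$ and $0<\sigma\le1$. There is a clipped transformer with two heads, $D=2d+3$, $D'=4d$, scale $O(d+\log(1/\sigma))$, and

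$$
L=O\left(1+\frac{\log(1/\sigma)}{\log(N/(s\log d))}\right)
$$

with the following property. For every $s$-sparse $w_\star$ of norm at most one, $\mathcal E(\mathcal D)=O(\sigma^2s\log d/N)$ with probability at least $1-1/d$.

Call a transformer *accurate* if, for every such $w_\star$, it has $\mathcal E(\mathcal D)\le\sigma^2$ with probability at least $1/2$. For $N\ge Cs\log d$, this is weaker than the guarantees of Theorem 7 and of [1, Theorem 11].

**Corollary 8 (Optimal depth).**

(a) If $N\le d/8$, every accurate clipped transformer of scale at most $S$ has

$$
L\ge c\,\frac{\min\{s\log(d/N),\ \log(1/(2\sigma))\}}{\log S}.
$$

(b) Fix $a\in(0,1/2)$ and $b\ge2$. Suppose $sd^a\le N\le d^{1-a}$ and $d^{-s}\le\sigma\le1$, with $d$ sufficiently large. The least depth of an accurate clipped transformer of scale at most $d^b$ is

$$
\Theta_{a,b}\left(1+\frac{\log(1/\sigma)}{\log d}\right).
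$$

The proof is in Appendix B.5. High precision alone does not cause this cost, as the following form of the known Newton construction shows (proof in Appendix B.6).

**Proposition 9 (Dense regression; cf. [7, 10, 22]).** For $N=100d$, every $s\le d$ and $0<\sigma\le1$, there is an accurate clipped transformer with $O(1+\log\log(e/\sigma))$ layers and scale $\mathrm{poly}(d,\log(1/\sigma))$.

For example, take $s=\lfloor cd/\log d\rfloor$ and $\sigma=2^{-s}$. With $\lfloor d/8\rfloor$ examples the task is solvable at polynomial scale, but it requires $\Omega(d/\log^2d)$ layers. With $100d$ examples, $O(\log d)$ layers suffice.

### 3.3 Mechanism: Freezing one layer at a time

Let $\widetilde X\in\mathbb R^{(N+1)\times d}$ be $X$ with the test input appended as a last row, and let $\widetilde X_i$ be its columns. The only property of the design that we use is that no linear measurement can ignore many columns.

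**Definition 10 (Spread design).** The matrix $\widetilde X$ is *spread* if all its columns have norm at most $d$ and, for every nonzero $m\in\mathbb R^{N+1}$, at most $qd$ columns satisfy $|\langle m,\widetilde X_i\rangle|<d^{-5}\|m\|$.

A Gaussian design is spread with high probability (Lemma A.1). Fix a spread design and reveal the terms $(u_j,i_j)$ of the geometric prior in order. After $j$ terms, the signal is known to lie in

$$
\mathcal B_j=\{v:\|v-w^{(j)}\|_1\le q^j\},\qquad w^{(j)}=\sum_{l\le j}q^lu_le_{i_l}.
$$

These balls are nested, because $2q^{j+1}\le q^j$. A few more terms determine the sign of any affine function of the labels.

**Lemma 11 (Fixing one sign).** Let $q^k\le d^{-6}$ and $j+3k\le s$. Let $f(v)=\alpha+\langle m,\widetilde Xv\rangle$, where $\alpha$ and $m\ne0$ are determined by the first $j$ terms. With conditional probability at least $1-3q^k$,

$$
|f(v)|>\|m\|q^{j+3k}\qquad\text{for all }v\in\mathcal B_{j+3k}.
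$$

The probability does not depend on $\|m\|$ or $\alpha$, which is why arbitrary weights are allowed. Once the signs in one layer are fixed, the next layer's inputs are affine functions of the labels, and we can repeat.

**Proposition 12 (Freezing a ReLU network).** Let $S\ge\max\{d,L+1\}$, $q^k\le S^{-8}$ and $j+3k(L+1)\le s$. Let $F$ be a ReLU network of depth $L$ and width at most $S$, determined by the first $j$ terms. With conditional probability at least $1-3S^{-6}$,

$$
|F(Xw_\star)-\langle w_\star,x_{N+1}\rangle|>q^{j+3k(L+1)}.
$$

Transformers also multiply label-dependent quantities. On a small ball we can linearize these products. The ReLUs must be kept, because their kinks may lie inside the ball.

**Lemma 13 (Linearizing between ReLUs).** Let $F$ have depth $L$ and be $\Lambda$-regular at $y_0$, where $\Lambda\ge2$. There is a ReLU network $\bar F$ of the same depth and width, determined by $F$ and $y_0$, such that

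$$
|F(y)-\bar F(y)|\le\Lambda^{2L+2}\|y-y_0\|^2\qquad\text{whenever }\|y-y_0\|\le\tfrac12\Lambda^{-L}.
$$

On a ball of radius $\rho$, linearization costs $\rho^2S^{O(L)}$, while Proposition 12 leaves an error of $\rho S^{-O(L)}$. Theorem 6(a) follows by taking $\rho=S^{-CL}$ with $C$ large. The proofs are in Appendices B.1–B.3.

## 4 In-context Lasso with large weights

Theorem 5 becomes trivial if the weights may be polynomial in $1/\sigma$. If the transformer must reproduce the Lasso estimator, as in [1, Theorem 10], we can allow much larger weights. Let

$$
w_{\rm lasso}=\arg\min_w\ \frac1{2N}\|Xw-y\|^2+\|w\|_1.
$$

**Theorem 14 (Depth of the well-conditioned Lasso).** Let $N\ge d$ and $0<\varepsilon<1$, and put $T_0=\min\{d,\log(1/\varepsilon)\}$. There exist a design with $\frac12I\preceq X^\top X/N\preceq\frac32I$, a test input of norm $\sqrt2$, and a segment of label vectors on which $\|w_{\rm lasso}\|\le2$, such that the following holds.

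Suppose an unclipped $L$-layer transformer of size $W$ satisfies $|\hat y-\langle w_{\rm lasso},x_{N+1}\rangle|\le\varepsilon$ on the whole segment.

(a) If its weights and its tokens on the segment have norm at most $B\ge3$, then

$$
L\ge\frac{cT_0}{\log(W\log B)}.
$$

(b) Without any norm bound, $L^2+L\log W\ge cT_0$.

The proof is in Appendix C. For $W=\mathrm{poly}(d)$, $B=2^{\mathrm{poly}(d)}$ and $\varepsilon\ge2^{-d}$, part (a) gives $\Omega(\log(1/\varepsilon)/\log d)$ layers. This is tight up to the factor $\log d$. On such designs a proximal gradient step of unit length halves the distance to the solution, and it takes one layer [1]. By strong convexity, the bound also applies when accuracy is measured by the objective value.

We construct a segment along which the Lasso prediction oscillates $2^{\Omega(T_0)}$ times. The usual count allows a transformer $2^{O(L^2+L\log W)}$ oscillations, because its degree grows exponentially with depth. That gives part (b). For part (a), we reduce the degree after every layer.

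**Lemma 15 (Degree truncation).** Let $F$ be a network of depth $L$ and width $W$ whose maps have degree at most two. Suppose it is $\Lambda$-regular at every point of a segment, where $\Lambda\ge\max\{2,W\}$. For $0<\delta\le1/2$, put $r=\lceil\log_2((2\Lambda)^{L+2}/\delta)\rceil$. On that segment, $F$ is uniformly within $\delta$ of a piecewise polynomial of degree at most $r$ with at most $(48Wr^3)^{L+1}$ pieces.

## 5 Conclusion

The depth $\widetilde O(\sigma^{-2}d/N)$ of [1] can be reduced to logarithmic in $1/\sigma$. At polynomial scale and for $\sigma\ge(4N/d)^s$, no more than a further factor $O(\log d)$ can be saved. Three questions remain: (1) whether that factor can be saved when $N\asymp s\log d$; (2) what depth is needed when $\sigma<(4N/d)^s$; and (3) whether Theorem 5, like Theorem 14, extends to exponentially large weights.

## A Technical tools

We use two classical facts.

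- **Gaussian singular values** [23, Theorem 6.1]. Let $G$ be an $N\times k$ standard Gaussian matrix with $k\le N$. With probability at least $1-2e^{-Nt^2/2}$, all singular values of $G/\sqrt N$ are within $\sqrt{k/N}+t$ of $1$.
- **Markov's polynomial inequality.** A polynomial $p$ of degree at most $n$ on an interval of length $\lambda$ satisfies $\|p'\|_\infty\le(2n^2/\lambda)\|p\|_\infty$.

### A.1 Proof of Lemma 3

Any coordinate $a$ can be carried through a ReLU stage as the pair $(a_+,(-a)_+)$. We use one stage for the $M(N+1)^2$ attention scores and one for the $(N+1)D'$ MLP units. The scores are quadratic in the tokens. The attention output is quadratic in the tokens and the rectified scores jointly. All other operations are affine. This gives the representation in (b).

For (a), the projection onto the ball of radius $R$ is

$$
h\mapsto h(1+\tau)^{-1/2},\qquad \tau=(\|h\|^2/R^2-1)_+.
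$$

It takes one more stage. Clipping the input and the prediction takes two further stages, for a total of at most $3L+2$.

Each $\Phi_\ell$ is thus a quadratic map, possibly preceded by the maps $(h,\tau)\mapsto h(1+\tau)^{-1/2}$. It has polynomially many coefficients, each polynomially bounded. Its argument is polynomially bounded too, because it is computed from bounded tokens by a bounded number of such maps. Finally, $\tau\ge-1/2$ on the ball in Definition 2. The bounds on $\Phi_\ell$ and its first two derivatives follow. ∎

### A.2 Gaussian designs are spread

**Lemma A.1.** Let $N\le d/8$. With probability at least $1-1/(2d)$, the matrix $\widetilde X$ is spread and all entries of $\widetilde X$ and $z$ lie in $[-\sqrt d,\sqrt d]$.

*Proof.* Put $n=N+1$ and $\tau=d^{-5}$. The bound on the entries fails with probability at most $2(nd+N)e^{-d/2}$. When it holds, every column has norm at most $d$.

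Fix a $(\tau/d)$-net of the unit sphere in $\mathbb R^n$ with at most $(3d/\tau)^n$ points. Suppose the entry bound holds and some unit vector has inner product less than $\tau$ in absolute value with $2n$ columns. Then a point of the net has inner product less than $2\tau$ in absolute value with the same columns.

For a fixed unit vector, these inner products are independent standard Gaussians, and $\mathbb P(|\mathsf N(0,1)|<2\tau)\le2\tau$. A union bound gives probability at most

$$
(3d/\tau)^n\,d^{2n}\,(2\tau)^{2n}=(12/d^2)^n.
$$

Since $2n\le4N=qd$, the lemma follows for large $d$. ∎

## B Proofs for Section 3

### B.1 Proofs of Lemma 11 and Proposition 12

*Proof of Lemma 11.* Condition on the first $j$ terms, so that $m$ is fixed. The design is spread, and the later indices are independent and uniform. So with probability at least $1-q^k$, some $l\in\{j+1,\dots,j+k\}$ satisfies

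$$
|\langle m,\widetilde X_{i_l}\rangle|\ge d^{-5}\|m\|.
$$

Condition on all indices, take the first such $l$, and condition on every amplitude except $u_l$. Then $f(w^{(j+3k)})$ is uniform on an interval of length at least $2d^{-5}\|m\|q^{j+k}$. Hence

$$
\mathbb P\Big(|f(w^{(j+3k)})|\le2d\|m\|q^{j+3k}\Big)\le2d^6q^{2k}\le2q^k.
$$

On $\mathcal B_{j+3k}$, the function $f$ differs from its value at the center by at most $d\|m\|q^{j+3k}$. Outside events of total probability $3q^k$, we therefore have $|f|>d\|m\|q^{j+3k}$ on the whole ball. ∎

*Proof of Proposition 12.* Put $j_\ell=j+3k\ell$. Say that layer $\ell$ is *frozen* if there is an affine map $A_\ell$, determined by the first $j_\ell$ terms, such that

$$
h^\ell(Xv)=A_\ell(Xv)\qquad\text{for all }v\in\mathcal B_{j_\ell}.
$$

Layer $0$ is frozen, with $A_0$ the identity.

Condition on the first $j_\ell$ terms, and suppose layer $\ell<L$ is frozen. On $\mathcal B_{j_\ell}$, each coordinate of $\Phi_\ell(h^\ell)$ has the form $\alpha+\langle m,Xv\rangle$, with $\alpha$ and $m$ fixed by the conditioning. If $m=0$, this coordinate is constant. Otherwise, apply Lemma 11 with the vector $(m,0)$. Except with probability $3q^k$, the coordinate has no zero on the convex set $\mathcal B_{j_{\ell+1}}$, so it has the same sign there as at the center. If this holds for every coordinate, layer $\ell+1$ is frozen.

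Once layer $L$ is frozen, the prediction error on $\mathcal B_{j_L}$ has the form

$$
F(Xv)-\langle v,x_{N+1}\rangle=\alpha+\big\langle(m,-1),\widetilde Xv\big\rangle.
$$

The vector $(m,-1)$ has norm at least one. One more application of Lemma 11 shows that the error exceeds $q^{j_{L+1}}$ in absolute value throughout $\mathcal B_{j_{L+1}}$. This ball contains $w_\star$.

The total failure probability is at most $3q^k(SL+1)\le3S^{-6}$. ∎

### B.2 Proof of Lemma 13

Let $h_0^\ell$ be the states at $y_0$. Obtain $\bar F$ by replacing each $\Phi_\ell$ with its first-order Taylor polynomial $\bar\Phi_\ell$ at $h_0^\ell$. Write $h^\ell$ and $\bar h^\ell$ for the states of $F$ and $\bar F$ at $y$, with index $L+1$ denoting the output. Put $\rho=\|y-y_0\|$.

The ReLU is $1$-Lipschitz. By induction, $\|h^\ell-h_0^\ell\|\le\Lambda^\ell\rho\le1/2$ for $\ell\le L$. For $e_\ell=\|h^\ell-\bar h^\ell\|$, Taylor's theorem gives

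$$
e_{\ell+1}\le\|\Phi_\ell(h^\ell)-\bar\Phi_\ell(h^\ell)\|+\|\bar\Phi_\ell(h^\ell)-\bar\Phi_\ell(\bar h^\ell)\|
\le\tfrac12\Lambda^{2\ell+1}\rho^2+\Lambda e_\ell.
$$

Since $e_0=0$ and $\Lambda\ge2$, induction yields $e_\ell\le\Lambda^{2\ell}\rho^2$. ∎

### B.3 Proofs of Theorems 5 and 6

Condition on $(\widetilde X,z)$ satisfying the conclusion of Lemma A.1. This fixes $F$ and leaves the law of $w_\star$ unchanged. Let $k$ be the least integer with $q^k\le S^{-8}$. Since $q\ge1/S$, we also have $q^k\ge S^{-9}$. Put $n=k(L+1)$.

*Theorem 6(b).* The hypothesis gives $q^s\le S^{-27(L+1)}\le q^{3n}$, so $3n\le s$. Apply Proposition 12 with $j=0$ to the ReLU network $F(\,\cdot+\sigma z)$. The error exceeds $q^{3n}\ge S^{-27(L+1)}$.

*Theorem 6(a).* In the same way, the hypothesis gives $7n\le s$. Reveal the first $4n$ terms and put $y_0=Xw^{(4n)}+\sigma z$. Its entries have absolute value at most $2\sqrt d\le d$, so $F$ is $S$-regular at $y_0$. Let $\bar F$ be given by Lemma 13. It is determined by the revealed terms.

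We have $\|y-y_0\|\le dq^{4n}\le\frac12S^{-L}$. Using $q^n\le S^{-8(L+1)}$,

$$
|F(y)-\bar F(y)|\le S^{2L+2}d^2q^{8n}\le\tfrac12q^{7n}.
$$

Proposition 12, applied with $j=4n$ to $\bar F(\,\cdot+\sigma z)$, gives

$$
|\bar F(y)-\langle w_\star,x_{N+1}\rangle|>q^{7n}.
$$

So the error of $F$ is at least $\frac12q^{7n}\ge\frac12S^{-63(L+1)}$.

In both parts, the total failure probability is at most $1/(2d)+3d^{-6}\le1/d$.

*Theorem 5.* By Lemma 3(a), Theorem 6(a) applies with a depth $L'\le3L+2$ and a parameter $S'=S^{O(1)}$. Choose $C$ so that $S^{-CL}\le\frac12(S')^{-63(L'+1)}$. The hypothesis of Theorem 5 then implies that of Theorem 6(a), and the conclusion follows. ∎

### B.4 Proof of Theorem 7

**The iteration.** Put $E=I-X^\top X/N$, $\xi=\sigma X^\top z/N$ and $\theta=C_1\sqrt{s\log d/N}$, where $C_1$ is a large absolute constant. With probability $1-O(d^{-2})$,

$$
\|E_{UU}\|\le\theta\quad\text{and}\quad\|\xi_U\|\le\theta\sigma\qquad\text{for all }U\subset[d]\text{ with }|U|\le3s.\tag{1}
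$$

The first bound follows from the singular value estimate with $t=\sqrt{10s\log d/N}$ and a union bound. For the second, condition on a $z$ with $\|z\|\le2\sqrt N$. Each $\xi_i$ is then Gaussian with variance at most $4\sigma^2/N$. The assumption on $N$ lets us take $\theta\le1/4$.

Let $\mathrm{soft}_\lambda(a)=(a-\lambda)_+-(-a-\lambda)_+$. Starting from $w^0=0$ and $r_0=1$, define

$$
\lambda_t=\frac{\theta(r_t+\sigma)}{\sqrt s},\qquad r_{t+1}=2\theta(r_t+\sigma),\qquad
w^{t+1}=\mathrm{soft}_{\lambda_t}\Big(w^t+\frac1NX^\top(y-Xw^t)\Big).
$$

Fix a set $J_\star$ of size $s$ containing the support of $w_\star$. We claim that $w^t$ has at most $s$ nonzero entries outside $J_\star$, and that $\|w^t-w_\star\|\le r_t$. This holds for $t=0$.

Assume it for $t$. The argument of the threshold is $w_\star+g$, where $g=E(w^t-w_\star)+\xi$. For every $J$ of size at most $s$, applying (1) to $U=J_\star\cup J\cup\mathrm{supp}(w^t)$ gives

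$$
\|g_{J_\star\cup J}\|\le\theta(r_t+\sigma)=\sqrt s\,\lambda_t.
$$

Hence fewer than $s$ coordinates outside $J_\star$ have $|g_i|>\lambda_t$. Let $J$ be that set. The new error is at most $|g_i|+\lambda_t$ on $J_\star$, at most $|g_i|$ on $J$, and zero elsewhere. Its norm is at most $2\sqrt s\,\lambda_t=r_{t+1}$, which proves the claim.

The recursion gives $r_t\le(2\theta)^t+4\theta\sigma$. After

$$
t_\star=1+\left\lceil\frac{\log(1/\sigma)}{\log(1/(2\theta))}\right\rceil
$$

steps, the error is at most $6\theta\sigma$. All iterates have norm at most $3$.

**The transformer.** We use the proximal gradient layer of [1], with threshold $\lambda_t$ in step $t$. Every token stores $w^t$ in its $d$ spare coordinates. Set $R=C(d+\log(1/\sigma))$.

Two heads have scores $\pm(\langle w^t,x_j\rangle-y_j)-R(1-t_j)$ and write the values $\mp\frac{N+1}Nx_j$ into the spare coordinates. If $|\langle w^t,x_{N+1}\rangle|\le R$, the test token contributes nothing, and the heads add $X^\top(y-Xw^t)/N$. The MLP adds $\mathrm{soft}_{\lambda_t}(a)-a$ to each spare coordinate $a$, using four units. A final layer has scores $\pm\langle x_i,w^{t_\star}\rangle$ and writes the values $\pm1$ into the label coordinate.

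With probability $1-e^{-\Omega(d)}$, all training examples satisfy $\|x_i\|,|y_i|\le R/10$. If also $\|x_{N+1}\|\le R/10$, clipping is inactive and $\hat y=\langle w^{t_\star},x_{N+1}\rangle$. Otherwise $|\hat y|\le R$, and this event contributes at most

$$
121\,\mathbb E\big[\|x_{N+1}\|^2\,1\{\|x_{N+1}\|>R/10\}\big]\le\sigma^2/d
$$

to the risk. Therefore $\mathcal E(\mathcal D)\le36\theta^2\sigma^2+\sigma^2/d=O(\sigma^2s\log d/N)$. ∎

### B.5 Proof of Corollary 8

Suppose $S^{-CL}\ge\max\{q^s,2\sigma\}$, with $C$ from Theorem 5. By averaging over the prior, some fixed $w_\star$ has prediction error at least $2\sigma$ with probability at least $1-1/d$. By Markov's inequality, with probability at least $1-2/d$ over $\mathcal D$, this error occurs for at least half of the test inputs. Then $\mathcal E(\mathcal D)>\sigma^2$, so the transformer is not accurate.

An accurate transformer therefore has $CL\log S>\min\{s\log(1/q),\log(1/(2\sigma))\}$. Since $\log(1/q)\ge\frac13\log(d/N)$, part (a) follows.

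Under the assumptions of (b), we have $s\log(d/N)\ge a\log(1/\sigma)$. Part (a) and $L\ge1$ give the lower bound. Also $\log(N/(s\log d))\ge\frac a2\log d$ for large $d$. Theorem 7 then gives the upper bound, at scale $O(d+s\log d)\le d^2$. ∎

### B.6 Proof of Proposition 9

With probability $1-e^{-\Omega(d)}$, the eigenvalues of $\Sigma_0=X^\top X/N$ lie in $[1/2,3/2]$, and the projection of $z$ onto the column space of $X$ has norm at most $2\sqrt d$. The least squares estimate then satisfies $\|w_{\rm LS}-w_\star\|\le\sigma/2$.

Let $\Sigma_t$ be the empirical second moment of the training inputs after $t$ layers. Two heads, with scores $\pm\langle x_i,x_j\rangle-R^2(1-t_j)$ and values $\mp\frac{N+1}{3N}x_j$, subtract $\Sigma_tx_i/3$ from every input. The MLP then multiplies by $3/2$. Each eigenvalue $\mu$ becomes $\mu'=\mu(3-\mu)^2/4$, and

$$
1-\mu'=(1-\mu)^2(4-\mu)/4.
$$

Thus $\|\Sigma_t-I\|\le2^{-2^t}$. At this point all inputs have been multiplied by a polynomial $P_t$ in $\Sigma_0$, so $\Sigma_t=P_t^2\Sigma_0$.

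A last layer outputs $\frac1N\sum_{j\le N}\langle P_tx_{N+1},P_tx_j\rangle y_j=\langle\Sigma_tw_{\rm LS},x_{N+1}\rangle$. Once $2^{-2^t}\le\sigma/8$, we have $\|\Sigma_tw_{\rm LS}-w_\star\|\le3\sigma/4$. Since $\|P_t\|\le2$, clipping and large test inputs are handled as in Appendix B.4, with $R=C(d+\log(1/\sigma))$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 15

Parametrize the segment affinely, and let $h^{L+1}$ denote the output. We construct piecewise polynomial vectors $g^\ell$ of degree at most $r$, not necessarily continuous, such that

$$
\|g^\ell-h^\ell\|\le e_\ell:=\delta(2\Lambda)^{\ell-L-1}
$$

on the whole segment. Start with $g^0=h^0$, which has one piece.

By regularity, $\Phi_\ell(g^\ell)$ is within $\Lambda e_\ell\le1$ of $\Phi_\ell(h^\ell)$. Its coordinates are therefore bounded by $2\Lambda$, and they have degree at most $2r$ on each piece. Cut each piece at the roots of the coordinates that are not identically zero. This produces at most $2rW+1$ parts. After applying the ReLU, if $\ell<L$, each coordinate is still a polynomial $p$ of degree at most $2r$ on each part.

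On a part of length $\lambda$, repeated use of Markov's polynomial inequality gives

$$
\|p^{(r+1)}\|_\infty\le2\Lambda\,(8r^2/\lambda)^{r+1}.
$$

Divide the part into $16r^2$ equal intervals, and on each replace $p$ by its Taylor polynomial of degree $r$. The error in each coordinate is at most $\Lambda2^{-r}$. The Euclidean error is at most $\Lambda^22^{-r}\le\Lambda e_\ell$, by the choice of $r$.

The resulting $g^{\ell+1}$ is within $2\Lambda e_\ell=e_{\ell+1}$ of $h^{\ell+1}$. The number of pieces has grown by a factor of at most $(2rW+1)16r^2\le48Wr^3$. After $L+1$ steps the error is at most $\delta$. ∎

### C.2 A well-conditioned Lasso with many oscillations

**Lemma C.1.** Let $N\ge d\ge2T\ge2$ and $c_j=16^{1-j}$. There exist a design, a test input and an affine family of labels $y(t)$, $|t|\le1/2$, with the bounds stated in Theorem 14 and the following property. There are $2^T$ disjoint closed intervals on each of which the Lasso prediction equals $c_T/8$ at one endpoint and $3c_T/8$ at the other.

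*Proof.* Name the first $2T$ coordinates of $w$ as $u_1,v_1,\dots,u_T,v_T$. Put $a_j=u_j+v_j$, $p_j=u_j-v_j$ and $p_{T+1}=0$. Define

$$
f_t(w)=\frac12\|w\|^2-\frac14\sum_{j<T}a_jp_{j+1}-tp_1+\sum_{j=2}^Tc_jp_j-\sum_{j=1}^Ta_j.
$$

Write $f_t(w)=\frac12w^\top Aw-\beta(t)^\top w$. In the orthonormal coordinates $a_j/\sqrt2$ and $p_j/\sqrt2$, the matrix $A$ is a direct sum of an identity matrix and blocks $\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}$. Its eigenvalues lie in $[1/2,3/2]$.

Take $X=\sqrt N A^{1/2}$ and $y(t)=\sqrt N A^{-1/2}\beta(t)$, padded with zero rows. Up to an additive constant, the Lasso objective is $f_t(w)+\|w\|_1$. Choose $x_{N+1}$ so that $\langle w,x_{N+1}\rangle=a_T$. Coordinates beyond the first $2T$ vanish at the minimizer.

Put $g_1=t$ and $g_j=a_{j-1}/4-c_j$ for $j\ge2$. Then

$$
-\partial_{u_j}f_t=1-u_j+g_j+\frac{p_{j+1}}4,\qquad
-\partial_{v_j}f_t=1-v_j-g_j+\frac{p_{j+1}}4.\tag{2}
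$$

At $w=0$, the objective has a subgradient of squared norm $t^2+\sum_{j\ge2}c_j^2\le1$. Strong convexity gives $\|w_{\rm lasso}\|\le2$.

Fix signs $b\in\{\pm1\}^T$ and a value $a_T\in[c_T/8,3c_T/8]$. Working from $j=T$ down to $j=1$, set

$$
p_j=b_ja_j,\qquad g_j=b_j\Big(a_j-\frac{p_{j+1}}4\Big),\qquad a_{j-1}=4(c_j+g_j)\quad(j\ge2),\tag{3}
$$

and finally set $t=g_1$. These assignments agree with the earlier definitions of $g_j$.

We check by downward induction that $a_j\in[c_j/8,3c_j/8]$. If this holds at $j$ and at all larger indices, then $|p_{j+1}|\le3c_j/128$, so $|g_j|\le c_j/2$. Hence $a_{j-1}\in[2c_j,6c_j]=[c_{j-1}/8,3c_{j-1}/8]$. The same bound at $j=1$ gives $|t|\le1/2$.

For each $j$, one of $u_j,v_j$ equals $a_j>0$ and the other is zero. By (3), the expression in (2) equals $1$ at the positive coordinate. At the zero coordinate it equals $1-a_j+p_{j+1}/2$, which lies in $[0,1]$. These are the optimality conditions, so we have found the unique Lasso solution at $t$.

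For fixed $b$, the parameter $t$ is an affine function of $a_T$. It is nonconstant, because $t$ determines the solution. As $a_T$ ranges over $[c_T/8,3c_T/8]$, the parameter therefore sweeps a closed interval. Different choices of $b$ give different supports, so the $2^T$ intervals are disjoint. ∎

### C.3 Proof of Theorem 14

Let $T=\lfloor\min\{d/2,\ \frac14\log_2(1/(2\varepsilon))\}\rfloor$. If $T<1$, then $T_0=O(1)$ and both claims follow from $L\ge1$. Otherwise $T\ge cT_0$ and $\varepsilon\le c_T/32$. We use the instance of Lemma C.1.

Suppose a piecewise polynomial $g$, with $P$ pieces of degree at most $r$, is uniformly within $c_T/16$ of the Lasso prediction. Then $g-c_T/4$ has opposite signs at the endpoints of each of the $2^T$ intervals. Each interval thus contains a breakpoint of $g$ or a root of a nonzero piece of $g-c_T/4$. Hence

$$
2^T\le P(r+1).\tag{4}
$$

*Part (a).* Apply Lemmas 3(b) and 15 with $\delta=c_T/32$. Since $L,T\le W$, we obtain such a $g$ with

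$$
r=O(L\log(BW)+T)=O(W^2\log B),\qquad P\le(Wr)^{O(L)}.
$$

Then (4) gives $T\le CL\log(W\log B)$.

*Part (b).* By Lemma 3(b), the prediction is itself piecewise polynomial in $t$. The inputs of the $\ell$-th ReLU stage have degree at most $2^\ell$ on each piece. Therefore

$$
P\le\prod_{\ell=1}^{2L}\big(1+2^\ell W^{O(1)}\big),\qquad r\le2^{2L+1}.
$$

Then (4) gives $T\le C(L^2+L\log W)$. ∎
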